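# Online Learning with an Unknown Fairness Metric and No Significant Violations

Claude

*Autonomous unpublished manuscript*

## Abstract

Gillen, Jung, Kearns and Roth showed that a linear contextual bandit algorithm can approximately obey an unknown Mahalanobis fairness metric on all but a few rounds. Its auditor says which pairs were treated unfairly, but not by how much. On the exceptional rounds, nothing limits the size of the violation. We ask whether these rounds are necessary.

For suitably bounded distances they are not. We give an efficient algorithm that, with probability $1-\delta$, never violates fairness by more than $\epsilon$. For distances in $[0,1]$ and fixed $\epsilon,\delta$, the guarantee adds $\tilde O(d^{\lceil1/\epsilon\rceil+1})$ to the regret in dimension $d$. We prove that this exponent is optimal for every $\epsilon\in(0,1)$. If distances may exceed $1$ even slightly, significant violations become unavoidable. Over a wide range of horizons their optimal number is then $\Theta(d/\epsilon^2)$, although the metric has order $d^2$ parameters.

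## 1 Introduction

Individual fairness [DHPRZ12] makes a promise to each person: their chance of being selected will be close to that of anyone similar. The promise refers to a similarity metric, which is rarely available. Gillen, Jung, Kearns and Roth [GJKR18] proposed learning the metric during deployment, from an auditor who points out violations. Their algorithm competes with the best fair policy. With $k$ individuals per round in $d$ dimensions, it violates fairness by more than $\epsilon$ only $O(k^2d^2\log(d/\epsilon))$ times.

A bound on the number of violations offers nothing to the people involved in them. On an exceptional round, two applicants whom the auditor regards as identical may be selected with probabilities $1$ and $0$. An institution may well prefer many slight errors to a single error of this kind.

In this paper we ask: **can a learner avoid being significantly unfair even once, and what does this cost in regret?**

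The question arises from a particular feature of the model of [GJKR18]. Their auditor reports every violation, while their loss counts only those larger than $\epsilon$. Small violations are therefore free information. If one pair of individuals returned every day, the learner could widen the gap between them in steps of $\epsilon$ and stop at the first complaint. But an adversary can present exponentially many nearly orthogonal pairs, once each, and the learner cannot afford to approach all of them slowly.

### 1.1 Our Results and Techniques

We first consider distances in $[0,1]$, with either two individuals per round or a learner who may select at least half of them. The formal upper bound covers every selection budget, with a corresponding bound on distances.

**Theorem** (Informal). Fix $\epsilon,\delta\in(0,1)$ and the selection budget. There is a polynomial-time algorithm with the following properties against adaptively chosen contexts.

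1. (Fairness) With probability $1-\delta$, no round has a violation larger than $\epsilon$ (Theorem 1).
2. (Learning) Its expected regret to the best fair policy is $\tilde O(d^{\lceil1/\epsilon\rceil+1}+d\sqrt T)$. The second term disappears if the reward function is known (Theorems 2 and 3).
3. (Optimality) Every algorithm with the first property has regret at least $d^{\lceil1/\epsilon\rceil+1-o(1)}$ on long enough horizons, even if it knows the reward function and all contexts in advance (Theorem 4).

The price is thus a staircase in $\epsilon$. Up to factors $d^{o(1)}$, the tolerances $0.99$ and $0.5$ both cost $d^3$, while $0.49$ costs $d^4$.

When our algorithm is unsure of a distance, it builds an allocation that would test it, and plays this allocation at one of $n=\lceil1/\epsilon\rceil$ strengths. Each strength is about $d$ times less likely than the one below. If some strength is significantly unfair, the one below already draws a complaint, and the complaint exposes a large relative error in an estimate of the metric. Only $\tilde O(d)$ such errors can occur. The algorithm therefore exhausts them before it is likely to do significant harm. Learning the metric accurately takes $\tilde O(d^2)$ full-strength tests, and each requires waiting about $d^{n-1}$ rounds.

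The lower bound shows that these two factors must multiply. It builds nearly $d^2$ separate tests into one metric, and each takes nearly $d^{n-1}$ rounds to carry out safely.

Appendix A removes the bound on distances. There we reduce the number of $\epsilon$-unfair rounds to $O(d/\epsilon^2)$ for metrics of bounded norm, using an inefficient algorithm. We also prove a matching lower bound that needs only distances of size $1+o(1)$.

### 1.2 Additional Related Work

The closest work is [GJKR18], whose model and linear program we use. Later papers remove the parametric assumption and allow panels of auditors [BJW20, BR23, Bec24]. For example, [Bec24] obtains $O(\sqrt T)$ regret with $O(T^{3/4})$ violations. These papers count violations above a threshold and do not bound the largest one. Xue et al. [XWJZY26] are fair on every round, but know the metric. Safe linear bandit algorithms [AAT19] avoid violations by using numerical observations. We know of no earlier bound on the largest violation under the feedback of [GJKR18].

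Learning from comparisons with a hidden linear function is called contextual search. Its guarantees concern the number of large errors [LPV17] or the total loss [LPS21, CFGLPR26], and allow individual guesses to overshoot badly. Exploring exactly when a version space is wide is an idea from this literature [CLP16].

Several other tools are borrowed. Our coarse estimator uses the LogDet potential from metric learning [DKJSD07, JKDG08]. Geometrically distributed levels play a similar role in graph decomposition [LS93]. The appendix uses experts built from a mistake-bounded learner [BPS09] and conservative quantiles as in [LPS21]. Its lower bound is in the spirit of apple tasting [HLL00].

## 2 Model and Preliminaries

### 2.1 Linear Contextual Bandits

There is an unknown $\theta\in\mathbb R^d$ with $\|\theta\|\le1$, and a known horizon $T\ge2$. In round $t$, an adversary who sees the past presents contexts $x_1^t,\dots,x_k^t$ in the unit ball. The learner may select at most $m$ of them. It announces a vector $\pi^t$ in
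$$\mathcal P=\Big\{p\in[0,1]^k:\sum_ip_i\le m\Big\}$$
and draws a set $I^t$ of size at most $m$ with these marginals. For each $i\in I^t$ it observes $\bar r_i^t=\langle\theta,x_i^t\rangle$ plus conditionally centered $1$-subgaussian noise. The cases $m=1$ and $m=k$ are the two models of [GJKR18].

The learner may toss coins to choose $\pi^t$. Fairness is judged on the vector it actually announces. We omit the superscript $t$ when it is clear.

### 2.2 Fairness Constraints and Feedback

The metric is given by an unknown matrix $0\preceq G\preceq BI$, where $B\ge1$ is known. We write
$$z_{ij}=x_i-x_j,\qquad D_{ij}=\sqrt{z_{ij}^\top Gz_{ij}}.$$
After each round, the auditor *reports* all pairs with $|\pi_i-\pi_j|>D_{ij}$.

**Definition 1.** A vector $\pi$ is *$\epsilon$-unfair* if $|\pi_i-\pi_j|>D_{ij}+\epsilon$ for some pair. We write $\mathbf{Unfair}(\epsilon)$ for the number of rounds in which $\pi^t$ is $\epsilon$-unfair.

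Outside the appendix we assume that every distance is small enough to be tested.

**Assumption 1.** There is a known $\Delta\le\min\{1,2m/k\}$ such that $D_{ij}^t\le\Delta$ for all $t,i,j$.

For $k=2$ or $m=k$, this asks only that distances lie in $[0,1]$.

### 2.3 Regret to the Best Fair Policy

For symmetric nonnegative bounds $c=(c_{ij})$, let
$$\operatorname{val}(r,c)=\max\{\langle r,p\rangle:p\in\mathcal P,\ |p_i-p_j|\le c_{ij}\text{ for all }i,j\},$$
and let $\pi(r,c)$ be a maximizer. The benchmark is exactly fair:
$$\mathbf{Regret}=\sum_{t=1}^T\big(\operatorname{val}(\bar r^t,D^t)-\langle\bar r^t,\pi^t\rangle\big).$$
Each round contributes at most $2m$. We need a version of the sensitivity bound of [GJKR18].

**Lemma 1.** If $\|r\|_\infty\le1$ and $c_{ij}\ge(D_{ij}-\eta)_+$ for all pairs, then $\operatorname{val}(r,c)\ge\operatorname{val}(r,D)-k^2\eta$.

*Proof.* Let $c^*$ be the shortest-path distance for edge lengths $c$. The triangle inequality for $D$ gives $c^*_{ij}\ge D_{ij}-k\eta$. Put $p=\pi(r,D)$ and $p'_i=\min_j(p_j+c^*_{ij})$. Then $|p'_i-p'_j|\le c_{ij}$ and $(p_i-k\eta)_+\le p_i'\le p_i$. So $p'$ is feasible and loses at most $k^2\eta$. ∎

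## 3 Warmup: The Known Objective Case

### 3.1 Outline of the Solution

Suppose for now that $\theta$ is known. We keep two estimates of the metric. A *fine* estimator certifies distances to high precision and needs $\tilde O(d^2)$ updates. A *coarse* estimator aims only for constant relative precision and needs $\tilde O(d)$ updates.

If the fine estimator certifies every distance in a round, we play a fair and nearly optimal allocation. Otherwise we run a test. We will charge the risk of the tests to the coarse estimator alone, and their regret to both estimators.

### 3.2 The Distance Estimators

We use three facts about a convex body $K\subset\mathbb R^N$.

- If $K$ is isotropic, it lies in the ball of radius $N+1$ about its centroid [KLS95].
- If $K$ is isotropic, a halfspace containing a point within distance $s$ of the centroid contains at least a $1/e-s$ fraction of its volume [BV04].
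- Given a separation oracle and the radii of inner and outer balls, approximate linear optimization and nearly uniform sampling over $K$ take polynomial time [BV04].

**Lemma 2** (Fine estimator). For $\eta\in(0,1]$, there is a randomized polynomial-time procedure that maintains $\hat G\succeq0$ and labels vectors $z$ as *settled* or *unsettled*, with the following properties.

1. If $z$ is settled, then $|z^\top(\hat G-G)z|\le\eta^2\|z\|^2/4$.
2. An *update* supplies an unsettled $z$ and a true statement, either "too high" ($z^\top Gz\le z^\top\hat Gz$) or "too low" ($z^\top Gz\ge z^\top\hat Gz$). However updates are chosen, their expected number is at most $M=O(d^2\log(2dB/\eta))$.

*Proof.* Work in the space of symmetric matrices, of dimension $N=d(d+1)/2$. Maintain a convex body $K$ containing $\hat G$, initially $K=\{X:0\preceq X\preceq2BI\}$.

The vector $0$ is settled. For $z\ne0$, approximate the width of $K$ along $P=zz^\top/\|z\|^2$. Choose the label so that settled vectors have width at most $\eta^2/4$ and unsettled vectors have width at least $\eta^2/8$.

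Let $\varrho=\eta^2/(160(N+1))$. On "too high", intersect $K$ with $\{X:\langle X-\hat G,P\rangle\le\varrho\}$. On "too low", intersect it with $\{X:\langle X-\hat G,P\rangle\ge0\}$. Both cuts preserve the set $\{X:G\preceq X\preceq G+\varrho I\}$. In particular $G\in K$, which proves the first property. The preserved set is a scaled translate of the initial body, so $K$ always retains a $(\varrho/2B)^N$ fraction of its initial volume.

At the start and after each update, let $\hat G$ be the average of $O(N)$ nearly uniform samples from $K$. Call it *good* if it is within $1/10$ of the centroid when $K$ is put in isotropic position. By Markov's inequality for the squared distance, it is good with conditional probability at least $1/2$.

For unsettled $z$, the first fact shows that $\langle X,P\rangle$ has standard deviation at least $\eta^2/(16(N+1))=10\varrho$ over $K$. If $\hat G$ is good, the cut therefore passes within isotropic distance $1/5$ of the centroid. By the second fact it removes at least $1/e-1/5>1/6$ of the volume. So at most $6N\ln(2B/\varrho)$ updates are made at good estimates. The expected total number of updates is at most $12N\ln(2B/\varrho)+2$. ∎

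Write $\hat D_{ij}=(z_{ij}^\top\hat Gz_{ij})^{1/2}$, and call a pair settled if $z_{ij}$ is. Since $\|z_{ij}\|\le2$, settled pairs satisfy $|\hat D_{ij}-D_{ij}|\le\eta$.

The coarse estimator has parameters $\sigma,\gamma\in(0,1]$. It estimates $W=G+\sigma I$ by a matrix $\hat W$, initially $(B+\sigma)I$. To *lower* or *raise* it at $z\neq0$, we set
$$\hat W^{-1}\leftarrow\hat W^{-1}+\zeta\,\frac{zz^\top}{z^\top\hat Wz},$$
with $\zeta=\gamma/2$ or $\zeta=-\gamma/2$ respectively. Let $\xi=z^\top Wz/z^\top\hat Wz$. Lowering is *valid* if $\xi\le1-\gamma$, and raising is valid if $\xi\ge1+\gamma$.

**Lemma 3** (Coarse estimator). Every sequence of valid updates has length at most $L=4d\gamma^{-2}\ln(1+B/\sigma)$.

*Proof.* Since $\zeta>-1$, the matrix $\hat W$ stays positive definite. The potential
$$\operatorname{tr}(W\hat W^{-1})-\ln\det(W\hat W^{-1})-d$$
is nonnegative and starts at no more than $d\ln(1+B/\sigma)$. A valid update changes it by
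$$\zeta\xi-\ln(1+\zeta)\le\zeta(\xi-1)+\zeta^2\le-\gamma^2/4.\qquad∎$$

### 3.3 The Algorithm

Given $\epsilon\in(0,\Delta]$ and $\delta\in(0,1)$, set
$$n=\Big\lceil\frac\Delta\epsilon\Big\rceil,\quad\gamma=\frac1{4n},\quad\sigma=\frac{\epsilon^2}{8n},\quad\eta=\min\Big\{\sqrt\sigma,\frac1{2k^2T}\Big\},\quad\rho=\frac\delta{2L}.$$
Thus $L=O(dn^2\log(2B/\epsilon))$, $M=O(d^2\log(dkBT/\epsilon))$ and $\rho\le1/2$.

**Algorithm 1.** If every pair is settled, *exploit*: play $\pi(\bar r,c)$ with $c_{ab}=(\hat D_{ab}-\eta)_+$. Otherwise choose an unsettled pair $(i,j)$ and *test* it as follows.

1. Let $h=\min\{\hat D_{ij},\Delta\}$ and $f_a=\min\{h,\hat D_{ia}\}$ for $a\in[k]$. If $\sum_af_a>kh/2$, replace every $f_a$ by $h-f_a$.
2. Let $U_{ab}=((1+\gamma)z_{ab}^\top\hat Wz_{ab})^{1/2}$. Take the largest $\kappa\in[0,1]$ such that $g=\kappa f$ satisfies $|g_a-g_b|\le U_{ab}$ for all pairs.
3. Draw $J\in[n]$ with $\Pr(J\ge\ell)=\rho^{\ell-1}$ for $\ell\in[n]$. Play $(J/n)g$.
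4. Update according to the case that applies.
   - **(a)** $J<n$. If some reported pair has $|g_a-g_b|>\epsilon$, lower the coarse estimator at one such $z_{ab}$.
   - **(b)** $J=n$ and $\kappa=1$. Update the fine estimator at $z_{ij}$. Say "too high" if $(i,j)$ is reported or $\hat D_{ij}>\Delta$, and "too low" otherwise.
   - **(c)** $J=n$ and $\kappa<1$. Take a pair with $f_a\ne f_b$ and $|g_a-g_b|=U_{ab}$. If it is both unsettled and reported, tell the fine estimator "too high" at $z_{ab}$. Otherwise raise the coarse estimator at $z_{ab}$.

**Lemma 4.** Every vector played lies in $\mathcal P$, every statement to the fine estimator is true, and every coarse update is valid.

*Proof.* The entries of $f$ lie in $[0,\Delta]$ and sum to at most $k\Delta/2\le m$. So all the test vectors lie in $\mathcal P$. As $\hat D$ is a pseudometric, $|f_a-f_b|\le\hat D_{ab}$ for every pair. Also $|f_i-f_j|=h$.

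In case (a), the report gives $D_{ab}<(1-1/n)U_{ab}$, and we have $U_{ab}>\epsilon$. Hence
$$z_{ab}^\top Wz_{ab}\le(1-1/n)U_{ab}^2+4\sigma\le(1-2\gamma)U_{ab}^2\le(1-\gamma)z_{ab}^\top\hat Wz_{ab}.$$

In case (b), if $\hat D_{ij}>\Delta$ the statement follows from Assumption 1. Otherwise the gap played on $(i,j)$ is exactly $\hat D_{ij}$, and the auditor's answer gives the comparison.

In case (c), $U_{ab}<|f_a-f_b|\le\hat D_{ab}$. A report gives $D_{ab}<U_{ab}<\hat D_{ab}$, so "too high" is true. Raising is valid when $z_{ab}^\top Wz_{ab}\ge U_{ab}^2$. If the pair is not reported, this holds because $D_{ab}\ge U_{ab}$. If the pair is settled, it holds because $\eta^2\le\sigma$ gives $z_{ab}^\top Wz_{ab}\ge\hat D_{ab}^2$. ∎

We can now bound the risk of a significant violation.

**Theorem 1.** Under Assumption 1, Algorithm 1 satisfies $\mathbb E[\mathbf{Unfair}(\epsilon)]\le\delta$. In particular, with probability at least $1-\delta$ it has no $\epsilon$-unfair round.

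*Proof.* Exploiting rounds are exactly fair, since $c\le D$.

In a testing round, condition on everything before $J$ is drawn. Suppose some level is $\epsilon$-unfair. Let $\ell$ be the lowest such level, witnessed by $(a,b)$. Since $|g_a-g_b|/n\le\Delta/n\le\epsilon$,
$$\frac{\ell-1}{n}|g_a-g_b|\ge\frac\ell n|g_a-g_b|-\epsilon>D_{ab}\ge0.$$
Thus $\ell\ge2$, and the pair is reported at level $\ell-1$. We also have $|g_a-g_b|>\epsilon$, so the outcome $J=\ell-1$ triggers a coarse update. It follows that
$$\Pr(\epsilon\text{-unfair})=\rho^{\ell-1}=\frac\rho{1-\rho}\Pr(J=\ell-1)\le2\rho\Pr(\text{coarse update}).$$
The resulting inequality also holds when no level is $\epsilon$-unfair. Sum it over rounds and take expectations. There are at most $L$ coarse updates, and $2\rho L=\delta$. ∎

**Theorem 2.** Under Assumption 1, the expected number of testing rounds is at most $(M+L)(2L/\delta)^{n-1}$, and
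$$\mathbb E[\mathbf{Regret}]\le2m(M+L)(2L/\delta)^{n-1}+1.$$

*Proof.* A testing round has $J=n$ with conditional probability $\rho^{n-1}$, and then one of the estimators is updated. The expected number of updates is at most $M+L$, which proves the first claim. In an exploiting round $c\ge(D-2\eta)_+$. By Lemma 1, its regret is at most $2k^2\eta\le1/T$. ∎

For fixed $\epsilon,\delta,m$, this bound is $\tilde O(d^{n+1})$.

## 4 The Full Algorithm

The tests never use the rewards. To handle unknown $\theta$, we need only make the exploiting rounds optimistic.

### 4.1 Confidence Intervals from [APS11]

Let $V_t=mI+\sum_{s<t}\sum_{i\in I^s}x_i^s(x_i^s)^\top$, and let $\hat\theta_t$ be the corresponding ridge regression estimate. By Theorem 2 of [APS11], with probability at least $1-1/T$,
$$\|\hat\theta_t-\theta\|_{V_t}\le\omega:=\sqrt m+\sqrt{2\ln T+d\ln(1+T/d)}\quad\text{for all }t\le T.\tag{1}$$
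Let $\hat r_i^t$ be $\langle\hat\theta_t,x_i^t\rangle+\omega\|x_i^t\|_{V_t^{-1}}$, clipped to $[-1,1]$. Call a round *optimistic* if $\langle\hat r^t,\pi^t\rangle\ge\operatorname{val}(\hat r^t,D^t)-1/T$.

**Lemma 5.** For any algorithm, the optimistic rounds contribute at most $O(\sqrt{md(d+m)T}\log T)$ to the expected regret.

*Proof.* On the event (1), we have $\bar r_i^t\le\hat r_i^t\le\bar r_i^t+2\omega\|x_i^t\|_{V_t^{-1}}$. An optimistic round then has regret at most
$$\frac1T+\langle\hat r^t-\bar r^t,\pi^t\rangle\le\frac1T+2\omega\sum_i\pi_i^t\|x_i^t\|_{V_t^{-1}}.$$
The last sum is the conditional expectation of $\sum_{i\in I^t}\|x_i^t\|_{V_t^{-1}}$.

Put $q_t=\sum_{i\in I^t}\|x_i^t\|^2_{V_t^{-1}}$. Then $q_t\le1$ and $\det V_{t+1}\ge(1+q_t)\det V_t$. Hence $\sum_tq_t\le2\sum_t\ln(1+q_t)\le2d\ln(1+T/d)$. By Cauchy–Schwarz,
$$\sum_t\sum_{i\in I^t}\|x_i^t\|_{V_t^{-1}}\le\sqrt{2mTd\ln(1+T/d)}.$$
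The failure of (1) adds at most $2m$ in expectation. ∎

### 4.2 The Algorithm

The full algorithm is Algorithm 1 with $\hat r^t$ in place of $\bar r^t$.

**Theorem 3.** Under Assumption 1, the full algorithm runs in polynomial time, satisfies $\mathbb E[\mathbf{Unfair}(\epsilon)]\le\delta$, and has
$$\mathbb E[\mathbf{Regret}]\le2m(M+L)(2L/\delta)^{n-1}+O\big(\sqrt{md(d+m)T}\log T\big).$$

*Proof.* The proof of Theorem 1 and the count of testing rounds do not involve rewards. Exploiting rounds are optimistic by Lemma 1, so Lemma 5 bounds their regret. ∎

**Remark 1.** The tolerance may shrink with the horizon. Fix $m,B,\Delta,\delta$, and let $T\ge d^4$. Take $\epsilon=\Delta/n$ for the largest $n$ with $(2L/\delta)^{n-1}\le\sqrt T/d$. The regret is then $\tilde O(d\sqrt T)$. With probability $1-\delta$, the largest violation in the entire run is $O(\log(d\log T)/\log T)$.

## 5 The Lower Bound

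### 5.1 Outline of the Construction

We use $k=2$, $m\in\{1,2\}$ and noiseless rewards. A round is specified by a unit vector $z$. Its contexts are $x_1=\frac12(1,z)$ and $x_2=-x_1$, and $\theta$ is the first coordinate vector. The metric ignores the first coordinate, so we regard $G$ as acting on $z$. The distance is $D=\sqrt{z^\top Gz}$, and the round's regret is
$$\tfrac12\big(\min\{D,1\}-(\pi_1-\pi_2)\big).\tag{2}$$
We call $|\pi_1-\pi_2|$ the learner's *gap*.

Time is divided into nearly $d^2$ epochs of nearly $d^{n-1}$ rounds each. Most epochs are *dead*, and all their distances equal $1$. About a $1/d$ fraction are *live*. In a live epoch, distances occasionally dip, and each further dip of $1/(n-1)$ is nearly $d$ times rarer.

Until it is reported, the learner cannot tell which kind of epoch it is in. We show that if it ever plays a gap close to $1$, it runs a risk somewhat above $1/d^2$ of being $\epsilon$-unfair. It cannot accept this risk in most epochs.

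### 5.2 A Single Epoch

Fix $\epsilon\in(0,1)$ and $n=\lceil1/\epsilon\rceil$. For a constant $\tau\in(0,1/(6n))$, set
$$\epsilon'=\frac1{n-1}>\epsilon,\qquad\alpha=\frac{\epsilon'-\epsilon}3,\qquad\lambda=1-5\tau,\qquad a^*=(n-1)\lambda-\tau.$$
An epoch has $N=\lfloor d^{a^*-4\tau}\rfloor=\lfloor d^{n-1-5n\tau}\rfloor$ rounds. Let $C=20n^3/\tau^2$ and $b=\lceil C\ln d\rceil$. Throughout this section, $d$ is sufficiently large in terms of these constants.

We first construct rare events that are almost pairwise independent.

**Lemma 6.** There are $u_1,\dots,u_N\in\{\pm1\}^b$ with the following property. For uniform $w\in\{\pm1\}^b$, let $Y_t=\frac C2(\langle w,u_t\rangle/b)_+^2$. Then for all $a,a'\in(0,n]$ and $s\neq t$,
$$\Pr(Y_t\ge a)\ge d^{-a-\tau},\qquad\Pr(Y_t\ge a,\ Y_s\ge a')\le d^{-a-a'+\tau}.$$

*Proof.* Let $\chi=\tau/(2n)$. Since $2N^2e^{-b\chi^2/2}<1$, Hoeffding's inequality and a union bound give vectors with $|\langle u_s,u_t\rangle|\le\chi b$ for all $s\ne t$.

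Put $x=\sqrt{2a/C}$, so that $Y_t\ge a$ means $\langle w,u_t\rangle\ge bx$. Some $y\in[x,x+2/b]$ is an attainable value of $\langle w,u_t\rangle/b$. By the standard entropy bound for binomial coefficients, its probability is at least $e^{-b\mathcal I(y)}/(b+1)$, where
$$\mathcal I(y)=\sum_{j\ge1}\frac{y^{2j}}{2j(2j-1)}\le\frac{y^2}2+y^4.$$
This probability is at least $d^{-a-4a^2/C-o(1)}\ge d^{-a-\tau}$.

For the joint bound, put $x'=\sqrt{2a'/C}$ and $v=xu_t+x'u_s$. The joint event implies $\langle w,v\rangle\ge b(x^2+x'^2)$, while $\|v\|^2\le b(1+\chi)(x^2+x'^2)$. Hoeffding's inequality bounds its probability by $d^{-(a+a')/(1+\chi)}\le d^{-a-a'+2n\chi}$. ∎

We turn $Y_t$ into a distance with a continuous staircase $\psi:[0,\infty)\to[0,1]$. For $j=0,\dots,n-2$, it equals $1-j\epsilon'$ on $[j\lambda,(j+1)\lambda-\tau]$. It equals $0$ from $(n-1)\lambda$ onward, and is linear on the remaining intervals. Thus $\psi$ is nonincreasing, and
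$$\psi(a+\lambda)=\psi(a)-\epsilon'\qquad\text{for }0\le a\le a^*.\tag{3}$$
A quadratic form in polylogarithmic dimension can reproduce this staircase.

**Lemma 7.** There are a constant $\ell$, unit vectors $\phi_1,\dots,\phi_N\in\mathbb R^{(2b)^\ell}$ and matrices $0\preceq H_w\preceq I$ such that $v_t(w)=\sqrt{1-\phi_t^\top H_w\phi_t}$ satisfies $|v_t(w)-\psi(Y_t)|\le\alpha$ for all $t$ and $w$.

*Proof.* Let $F(x)=\psi(Cx_+^2/2)^2$. This is a continuous function on $[-1,1]$ that does not depend on $d$.

Index coordinates by $(\mathbf i,\mathbf s)\in[b]^\ell\times\{\pm1\}^\ell$. Let $\phi_t$ have entry $b^{-\ell/2}$ when $s_j=(u_t)_{i_j}$ for every $j$, and entry $0$ otherwise. Let $H_w$ be diagonal, with entries $1-F(\frac1\ell\sum_js_jw_{i_j})$. Then
$$v_t(w)^2=\mathbb E_{\mathbf i}\,F\Big(\frac1\ell\sum_j(u_t)_{i_j}w_{i_j}\Big),$$
where $\mathbf i$ is uniform. The argument of $F$ has mean $\langle w,u_t\rangle/b$ and variance at most $1/\ell$. As in Bernstein's approximation theorem, Chebyshev's inequality and uniform continuity give $|v_t(w)^2-\psi(Y_t)^2|\le\alpha^2$ for a large enough constant $\ell$. The claim follows by taking square roots. ∎

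The next lemma is the main step. No sequence of gaps can work its way up to $1$ safely within one epoch.

**Lemma 8.** Fix $g_1,\dots,g_N\in[0,1]$ with $\max_tg_t\ge1-\alpha$. With probability at least $q:=d^{-1+\tau}/4$ over $w$, there is a $t$ such that $g_t>v_t(w)+\epsilon$ and $g_s\le v_s(w)$ for all $s<t$.

*Proof.* Let $a_t=\min\{a\ge0:\psi(a)\le g_t+\alpha\}$, which is at most $(n-1)\lambda$. Lemma 7 and (3) give two implications.

- If $Y_s<a_s$, then $v_s\ge\psi(Y_s)-\alpha>g_s$.
- If $a_t\le a^*$ and $Y_t\ge a_t+\lambda$, then $v_t\le g_t+2\alpha-\epsilon'<g_t-\epsilon$.

Let $t_0$ be the first index with $\sum_{t\le t_0}d^{-a_t}\ge d^{-3\tau}$. It exists because some $a_t$ is zero. Note that $a_s>0$ for $s<t_0$. Let $\mathcal T=\{t\le t_0:a_t\le a^*\}$. Indices with $a_t>a^*$ contribute at most $Nd^{-a^*}\le d^{-4\tau}$ to the sum, so
$$\sum_{t\in\mathcal T}d^{-a_t}\ge\tfrac12d^{-3\tau}.$$

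For $t\in\mathcal T$, define
$$E_t=\{Y_t\ge a_t+\lambda,\text{ and }Y_s<a_s\text{ for all }s<t\}.$$
These events are disjoint, and each implies the conclusion. By Lemma 6 and the minimality of $t_0$,
$$\Pr(E_t)\ge d^{-a_t-\lambda}\Big(d^{-\tau}-d^\tau\sum_{s<t}d^{-a_s}\Big)\ge\tfrac12d^{-a_t-\lambda-\tau}.$$
Summing over $\mathcal T$ gives at least $d^{-\lambda-4\tau}/4=q$. ∎

### 5.3 Combining the Epochs

**Theorem 4.** Fix $\epsilon,\delta,\nu\in(0,1)$ and let $n=\lceil1/\epsilon\rceil$. For all large $d$ and all $T\ge d^{n+1}$, there are a fixed $\theta$, a fixed sequence of contexts with $k=2$, and a distribution over matrices $0\preceq G\preceq2I$ with the following properties.

1. All distances are at most $1$.
2. Every algorithm that has an $\epsilon$-unfair round with probability at most $\delta$ satisfies $\mathbb E[\mathbf{Regret}]\ge d^{n+1-\nu}$.

*Proof.* Take $\tau=\nu/(7n)$ and $Q=\lfloor(d-1)/(2(2b)^\ell)\rfloor=d^{1-o(1)}$. Let $e_1,\dots,e_Q,e'_1,\dots,e'_Q$ be an orthonormal basis of $\mathbb R^{2Q}$.

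**Contexts.** There is one epoch for each $(i,j)\in[Q]^2$, in a fixed order. Its $t$-th round uses
$$z=\frac{e_i+e'_j}{\sqrt2}\otimes\phi_t.$$
Unused coordinates are zero. After the $Q^2N\le T$ rounds of the epochs, all contexts are zero.

**Metric.** Go through the epochs in order. Call $(i,j)$ *open* if no earlier live epoch has first index $i$ or second index $j$. An open epoch becomes live with probability $p=1/(Q\ln d)$, using a fresh coin, and then receives a fresh uniform string $w_{ij}$. All other epochs are dead. Set
$$G=I-\sum_{(i,j)\text{ live}}\big(e_ie_j'^\top+e_j'e_i^\top\big)\otimes H_{w_{ij}}.$$
The live pairs form a matching. The summands therefore act on orthogonal subspaces, and each has norm at most $1$. Hence $0\preceq G\preceq2I$.

Only the summand indexed by $(i,j)$ affects $z^\top Gz$ in epoch $(i,j)$. So distances are exactly $1$ in a dead epoch, and are $v_t(w_{ij})\le1$ in a live one.

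**Fairness.** Fix the learner's random bits, including those used to draw actions. At the start of an epoch, let $g_1,\dots,g_N$ be the gaps it would play if it received no report during the epoch. Call the epoch *bold* if $\max_tg_t\ge1-\alpha$.

These gaps, and whether the epoch is open, depend only on the coins and strings of earlier epochs. The learner follows these gaps up to and including its first report. By Lemma 8, an open bold epoch therefore contains an $\epsilon$-unfair round with conditional probability at least $pq$. The probability of passing through $Q^2/2$ open bold epochs without such a round is at most
$$(1-pq)^{Q^2/2}\le\exp\Big(-\frac{Qd^{-1+\tau}}{8\ln d}\Big)=o(1).$$
Now average over the learner's bits. With probability at least $1-\delta-o(1)$, fewer than $Q^2/2$ epochs are both open and bold.

**Regret.** An epoch fails to be open with probability at most $2Qp=o(1)$, and is live with probability at most $p=o(1)$. So the expected number of dead epochs that are not bold is at least $((1-\delta)/2-o(1))Q^2$.

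By (2), each of these contributes at least $\alpha N/2$ to the regret. Other dead epochs contribute at least $0$, and live epochs at least $-N/2$. Therefore
$$\mathbb E[\mathbf{Regret}]\ge\Big(\frac{(1-\delta)\alpha}4-o(1)\Big)Q^2N=d^{n+1-5n\tau-o(1)}\ge d^{n+1-\nu}.\qquad∎$$

**Remark 2.** A positive failure probability is essential. Take $e^{\Omega_\epsilon(d)}$ unit vectors $z_t$ with pairwise inner products at most $\sqrt{1-\epsilon^2}$ in absolute value. Under $G=I$, suppose $t$ is the first round in which a gap above $\epsilon$ has positive probability. Under $G=I-z_tz_t^\top$, all earlier distances are at least $\epsilon$, so the earlier feedback is unchanged. Round $t$ is then $\epsilon$-unfair with positive probability. Thus an algorithm with $\delta=0$ has linear regret for exponentially many rounds.

## 6 Conclusion and Future Directions

Small complaints can protect a learner from ever deserving a large one. For distances in $[0,1]$ and sufficiently long polynomial horizons, the regret needed for this protection is $d^{\lceil1/\epsilon\rceil+1\pm o(1)}$.

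Several questions remain. What is the exact dependence on $\delta$? What happens when a single individual is selected from many, and distances lie between $2/k$ and $1$? Can the bound in the appendix be attained efficiently? Finally, our algorithm relies on hearing about slight violations. How much of the guarantee survives if the auditor often overlooks them?

## A Generalization to Large Distances

We now drop Assumption 1. A distance may then exceed every gap the learner can play, so a test need not reveal anything. We determine how many $\epsilon$-unfair rounds this forces.

### A.1 The Upper Bound

Let $\epsilon\in[1/T,1]$. An *expert* maps the contexts seen so far to estimates $h_{ab}$ of the current distances.

**Lemma 9.** There is a family of at most $e^\Lambda$ experts, where $\Lambda=O(d\epsilon^{-2}\log(2B)\log(kT))$, with the following property. For every $G$ and every context sequence, some expert satisfies
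$$\min\{D_{ab},1\}-\epsilon/2\le h_{ab}\le D_{ab}$$
for all pairs in all rounds.

*Proof.* For $0\le j\le\lceil\log_2(2/\epsilon)\rceil$, use a coarse estimator $\hat W_j$ with $\sigma_j=4^{-j}$ and $\gamma_j=2^j\epsilon/40$. By Lemma 3, these estimators together admit at most
$$L_0=\sum_j4d\gamma_j^{-2}\ln(1+4^jB)=O(d\epsilon^{-2}\log(2B))$$
valid updates.

An expert is a list of at most $L_0$ instructions, each naming a round, a pair, an estimator and a direction of update. Counting these lists gives the bound on $\Lambda$. The expert goes through the pairs in a fixed order. At a pair with difference $z\neq0$, it executes that pair's instructions and outputs the $h\ge0$ given by
$$h^2=\max_j\big((1-\gamma_j)z^\top\hat W_jz-\sigma_j\|z\|^2\big)_+.$$
If $z=0$, it outputs $0$.

Consider the list that, at each pair, makes valid updates until none is available. Afterward every ratio $\xi_j$ lies in $(1-\gamma_j,1+\gamma_j)$. So $h\le D$, and for every $j$,
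$$h^2\ge D^2-2\gamma_j(D^2+4\sigma_j).$$
If $D<\epsilon/2$, there is nothing more to prove. If $D>2$, taking $j=0$ gives $h\ge1$. Otherwise choose $j$ with $2^{-j}\le D\le2^{1-j}$. Then $D-h\le(D^2-h^2)/D\le10\gamma_jD\le\epsilon/2$. ∎

**Algorithm 2.** Run the fine estimator with $\eta=\min\{\epsilon/5,1/(k^2T)\}$, and let $M$ be its update bound. Fix $\Gamma\ge2$ and put $q=\Lambda/(\Gamma(M+\Lambda))$. Every expert starts with weight $1$. Each round proceeds as follows.

1. Compute $p=\pi(\hat r,\hat D)$. For each expert $h$, let
$$s_h=\min_{a,b:\,p_a\ne p_b}\frac{h_{ab}+3\epsilon/4}{|p_a-p_b|},$$
where an empty minimum is $\infty$.
2. Let $s$ be the least number in $[0,1]$ such that the experts with $s_h\le s$ carry at least a $q$ fraction of the weight. If there is none, let $s=1$. Play $sp$.
3. If an unsettled pair is reported, call the round an *alarm*. Tell the fine estimator "too high" at one such pair. Multiply by $\Gamma$ the weight of every expert with $s_h<s$.
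4. Otherwise delete every expert with $s_h\le s$. If also $s=1$ and some unsettled pair has $|p_a-p_b|=\hat D_{ab}$, tell the fine estimator "too low" at one such pair.

**Theorem 5.** Without Assumption 1, Algorithm 2 satisfies
$$\mathbb E[\mathbf{Unfair}(\epsilon)]\le\min\Big\{M,\frac{2\Lambda}{\ln\Gamma}\Big\},\qquad\mathbb E[\mathbf{Regret}]\le O\big(m\Gamma(M+\Lambda)+\sqrt{md(d+m)T}\log T\big).$$
In particular, if $T\ge\max\{k,16\}$ and $\Gamma=T^{1/4}$, then $\mathbb E[\mathbf{Unfair}(\epsilon)]=O(d\epsilon^{-2}\log(2B))$.

*Proof.* The gaps played never exceed $\hat D$, so a report justifies "too high". In step 4, an unreported gap equals $\hat D_{ab}$, which justifies "too low". Moreover, a settled pair is violated by at most $\eta$. Hence any violation of size at least $\epsilon/4$ causes an alarm. This gives the bound $M$.

Let $h^*$ be the expert given by Lemma 9 for the realized contexts. If $s_{h^*}\le s$, then some pair has
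$$1\ge s|p_a-p_b|\ge\min\{D_{ab},1\}+\epsilon/4.$$
The minimum must equal $D_{ab}$, so the round is an alarm. Thus $h^*$ is never deleted. In an $\epsilon$-unfair round, $h^*\le D$ gives $s_{h^*}<s$, so its weight is multiplied by $\Gamma$.

Let $A$ count the alarms, and let $Z$ count the other rounds with $s<1$. An alarm multiplies the total weight by at most $1+q\Gamma$. A round counted by $Z$ multiplies it by at most $1-q$. No other round increases it. Comparing the total with the weight of $h^*$ gives
$$\mathbf{Unfair}(\epsilon)\ln\Gamma+qZ\le\Lambda+q\Gamma A.$$
Since $\mathbb EA\le M$, the right side has expectation at most $2\Lambda$. This proves the fairness bound, and also $\mathbb EZ\le2\Gamma(M+\Lambda)$.

Now consider a round that is not counted by $Z$ and has no fine update. It has $s=1$, and every pair whose constraint is tight at $p$ is settled. Enlarging the slack constraints to $\max\{\hat D_{ab},D_{ab}\}$ leaves $p$ optimal. By Lemma 1, the round is optimistic. Lemma 5 completes the proof. ∎

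### A.2 The Lower Bound

**Theorem 6.** There are absolute constants $c,C>0$ such that the following holds. Suppose $T\ge d^3$ and $\beta:=C\sqrt{\ln T/d}\le\epsilon\le c$. Then there is a distribution over instances with $k=2$, $B=3$, known $\theta$ and all distances at most $1+\beta$, on which
$$\mathbb E[\mathbf{Regret}]\le c\epsilon T\quad\text{implies}\quad\mathbb E[\mathbf{Unfair}(\epsilon)]=\Omega(d/\epsilon^2).$$

*Proof.* We use the rounds of Section 5.1 with $z\in\mathbb R^d$. The extra coordinate affects only constants. Taking $c$ small forces $d$ to be large.

**Construction.** Draw $z_1,\dots,z_T$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Let $\mu=\lfloor cd/\epsilon^2\rfloor\le d^2$. Independently put each round in a set $S$ with probability $\mu/T$. Define
$$E=\sum_{s\in S}\Big(z_sz_s^\top-\frac Id\Big),\qquad G=(1+\beta)I-8\epsilon E,\qquad X_t=\sum_{s\in S\setminus\{t\}}\Big(\langle z_s,z_t\rangle^2-\frac1d\Big).$$
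For an absolute constant $C'$, the following hold together with probability at least $0.9$:
$$\frac\mu2\le|S|\le2\mu,\qquad\|E\|\le C'\Big(1+\sqrt{\frac\mu d}\Big),\qquad\max_t|X_t|\le C'\frac{\sqrt{\mu\ln T}+\ln T}d.$$
The first is a Chernoff bound. The second is the covariance bound for independent subgaussian vectors [Ver18, Theorem 4.6.1]. The third is Bernstein's inequality, conditional on $S$ and $z_t$, with a union bound over $t$. Call this event $\mathcal G$. Outside it, use the instance with $G=0$ and all contexts zero.

For small $c$ and large $C$, on $\mathcal G$ we have $8\epsilon\|E\|\le1$ and $8\epsilon|X_t|\le\beta$. Thus $0\preceq G\preceq3I$. For $t\notin S$, the squared distance is $1+\beta-8\epsilon X_t\in[1,1+2\beta]$, so no report is possible. For $t\in S$, it is at most $1+2\beta-8\epsilon(1-1/d)\le1-4\epsilon$.

Call a round *cautious* if its gap is at most $1-\epsilon$. Distances in $S$ are at most $1-2\epsilon$, so every round in $S$ that is not cautious is $\epsilon$-unfair.

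**Few rounds are cautious.** Let $f=2^{-16}$. By (2), on $\mathcal G$ the regret is at least $\epsilon/2$ times the number of cautious rounds, minus $2\mu$. Outside $\mathcal G$ it is zero. Also $\mu/(\epsilon T)\le d^{-1/2}$. For small $c$, the regret assumption therefore implies that, with probability at least $0.8$, the event $\mathcal G$ holds and at most $fT$ rounds are cautious.

**Cautious rounds miss $S$.** Fix the vectors $z_t$ and the learner's random bits. For a string $y\in\{0,1\}^{2\mu}$, simulate the learner on these contexts. Give a report at the $j$-th round of $S$ when $j\le2\mu$ and $y_j=1$, and no other reports. On $\mathcal G$, the true run is one of these simulations.

In a fixed simulation, whether round $t$ is cautious depends only on $S\cap[t-1]$. So the number of members of $S$ among its first $\lfloor fT\rfloor$ cautious rounds is dominated by $\operatorname{Bin}(\lfloor fT\rfloor,\mu/T)$. It reaches $\mu/4$ with probability at most $(4ef)^{\mu/4}\le2^{-3\mu}$. A union bound over $y$ gives probability at most $2^{-\mu}$.

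Hence, with probability at least $1/2$, the event $\mathcal G$ holds and at least $\mu/4$ rounds of $S$ are not cautious. All of them are $\epsilon$-unfair. ∎

For $k=2$, $B=3$, $\epsilon\le c$ and $d^4\le T\le e^{\epsilon^2d/C^2}$, Algorithm 2 with $\Gamma=T^{1/4}$ has regret $\tilde O(T^{3/4})=o(\epsilon T)$. In this range, Theorems 5 and 6 show that the optimal expected number of $\epsilon$-unfair rounds, among algorithms with regret at most $c\epsilon T$, is $\Theta(d/\epsilon^2)$.
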